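\documentclass[11pt]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Benign overfitting in expectation]{Benign Overfitting in Expectation:\\
A short proof via deleting one feature and one observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the bound of \citet{NDR} on the
expected risk of the minimum norm interpolator in Gaussian linear regression.
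The cost of fitting the label noise is bounded by induction on the number of
leading eigenvalues: each leading feature is controlled by the same problem with
one feature and one observation deleted. The risk of the noiseless surrogate is
bounded by one translation of a Gaussian integral. No concentration inequality,
covering argument, or estimate of an extreme singular value is used, and the
constants are explicit. We also show that the original statement is false
without a restriction on the number of leading eigenvalues, which is present in
the result of \citet{BLLT} from which it was derived. We prove the bound with
that restriction restored, and its consistency conclusion exactly as stated.
\end{abstract}

\maketitle

\section{Introduction}

A linear predictor can fit noisy labels exactly and still have nearly optimal
risk. \citet{BLLT} described when this happens for the minimum norm interpolator
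$\hat\beta$, in terms of effective ranks $r_k,R_k$ of the feature covariance
$\Sigma$ and an index $k^*$ that separates its leading eigenvalues from the
rest. (Definitions are in Section~\ref{sec:regression}.) The main risk bound of
\citet[Theorem~5.4]{NDR} is a version in expectation for Gaussian data: for
universal constants $C,c$,
\begin{equation}\label{eq:NDR}
\EE L_D(\hat\beta)\le\sigma^2
+C\,\frac{\sigma^2+\norm{\beta}^2\norm{\Sigma}\max(\sqrt{r_0},\,r_0/\sqrt n)}{\sqrt n}
+c\,\sigma^2\Bigl(\frac{k^*}{n}+\frac{n}{R_{k^*}}\Bigr).
\end{equation}

Their proof compares $\hat\beta$ with a surrogate trained on noiseless labels
and imports two substantial results. The surrogate is handled by the sample
covariance theorem of \citet{KL}, proved by generic chaining and later, more
simply, by \citet{Zhi}. The label noise is handled by the variance bound of
\citet{BLLT}, which rests on covering arguments and Bernstein inequalities for
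the eigenvalues of several random Gram matrices. Theorem~4 of \citet{BLLT} comes
with two restrictions: $k^*<n/c_1$ for a constant $c_1>1$, and a failure
probability no smaller than $e^{-n/c}$. The first is omitted from
\eqref{eq:NDR}, and we show that it has to be put back. Because of the second,
integrating the tail bound does not by itself control an expectation.

Several other analyses are now available. \citet{TB} treat the leading features
as a block and control the condition number of the remaining Gram matrix.
\citet{KZSS} use the Gaussian minimax theorem, \citet{LS} use the
Dvoretzky--Milman theorem, and \citet{BS} use duality, uniform concentration and
a central limit theorem. These works reach well beyond our setting, but each
first locates a good event by means of a uniform deviation or comparison
theorem. \citet{ZSVS} give a short derivation of a product bound resembling our
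Lemma~\ref{lem:noise}. Theirs concerns a deterministic approximation to the
risk, whose accuracy requires a separate theory \citep{CM}.

In this work we compute with expectations throughout, so there is no good event
to find and no exceptional event to pay for. For the noise term, we start as
\citet[Lemmas~8 and~11]{BLLT} do: we expand over features, apply the
Sherman--Morrison formula, and treat leading and trailing features separately. A
leading feature leaves a ratio of two random quadratic forms. Where they
estimate its numerator and denominator, we observe that \emph{the mean of the
ratio is exactly $1/(n-2)$ times the risk of interpolating pure unit noise with
one feature and one observation fewer}. An induction then finishes the argument.
We are not aware of an earlier use of this recursion. The trailing features are
reduced to the isotropic case by convexity, a standard device in majorization
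\citep{MP}. There, inverse Wishart moments are explicit, as exploited by
\citet{BHX}.

For the surrogate we use a bare form of the PAC-Bayesian method with Gaussian
perturbations, which was developed for quadratic forms by \citet{AC},
\citet{Oli}, \citet{Giu} and \citet{Zhi}. \citet{Mou} combines the PAC-Bayesian
method with Laplace transforms, and the pairing of opposite signs appears in
\citet{Giu}. The argument takes only a few lines here because the error of the
surrogate lies in the kernel of the design matrix.

\subsection{Contributions}
This note consists of:
\begin{enumerate}
\item Bounding the cost of label noise by a recursion in the sample size
(Lemma~\ref{lem:noise}), in place of the variance bound of \citet{BLLT}.
\item Bounding the risk of the surrogate by Jensen's inequality
(Lemma~\ref{lem:kernel}), in place of the theorem of \citet{KL}.
\item Deducing \eqref{eq:NDR} for $k^*<n/c_1$, with explicit constants and
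without the terms in $\sigma^2/\sqrt n$ and $r_0/n$ (Theorem~\ref{thm:main}).
\item Showing that \eqref{eq:NDR} is false if $k^*/n$ is allowed to approach $1$
(Proposition~\ref{prop:failure}).
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

We write $A'$, $A^+$, $\norm{A}$ and $\norm{A}_F$ for the transpose,
pseudo-inverse, operator norm and Frobenius norm, and put
$\norm{v}_\Sigma^2=v'\Sigma v$.

Let $U$ be a matrix with $n$ linearly independent rows. Call its first row $u$,
and let $U_-$ consist of the others. Put $w=uU_-^+$ and $s=\norm{u-wU_-}^2$.
Since $u-wU_-=(1,-w)U$ is the component of $u$ orthogonal to the other rows,
$UU'(1,-w)'=se_1$. That is,
\begin{equation}\label{eq:row}
(UU')^{-1}e_1=s^{-1}\,(1,\,-uU_-^+)'.
\end{equation}

This identity also yields the two classical inverse Wishart moments that we need
\citep{vR}. Let $U$ be $n\times m$, $m\ge n$, with independent standard normal
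entries. Given $U_-$, the variables $s\sim\chi^2_{m-n+1}$ and $w$ are
independent, being functions of orthogonal components of $u$. By symmetry among
the rows,
\begin{equation}\label{eq:wishart1}
\EE\norm{U^+}_F^2=\EE\Tr(UU')^{-1}=n\,\EE s^{-1}=\frac{n}{m-n-1}
\end{equation}
for $m\ge n+2$, and the mean is infinite for $m\in\{n,n+1\}$. Applying
\eqref{eq:wishart1} to $U_-$ gives $\EE\norm{w}^2=(n-1)/(m-n)$. Hence, for
$m\ge n+4$,
\begin{equation}\label{eq:wishart2}
\EE\Tr(UU')^{-2}=n\,\EE\frac{1+\norm{w}^2}{s^2}
=\frac{n(m-1)}{(m-n)(m-n-1)(m-n-3)}.
\end{equation}

\section{Overparameterized Linear Regression}\label{sec:regression}

\subsection{Construction}
Let $\Sigma$ be a $d\times d$ covariance matrix with eigenvalues
$\lambda_1\ge\dots\ge\lambda_d>0$. The design matrix $X\in\RR^{n\times d}$ has
independent $\mathrm N(0,\Sigma)$ rows, and $Y=X\beta+Z$ with
$Z\sim\mathrm N(0,\sigma^2I_n)$ independent of $X$. Under squared loss, a vector
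$\theta$ has risk $L_D(\theta)=\sigma^2+\norm{\theta-\beta}_\Sigma^2$. The
minimum norm interpolator is $\hat\beta=(X'X)^+X'Y=X^+Y$. Define
\[
r_k=\frac{\sum_{i>k}\lambda_i}{\lambda_{k+1}},\qquad
R_k=\frac{(\sum_{i>k}\lambda_i)^2}{\sum_{i>k}\lambda_i^2},\qquad
k^*=\min\{k\ge0:r_k\ge bn\},
\]
where $b>1$ is a constant. \citet{BLLT} take $b$ and $c_1$ suitably large
without specifying them, so we allow arbitrary values. A sequence
$\{\Sigma_n\}$ is \emph{benign} if $r_0/n$, $k^*/n$ and $n/R_{k^*}$ all tend to
zero.

\subsection{Failure of the bound when $k^*$ is unrestricted}
We first identify the hypothesis that \eqref{eq:NDR} needs.

\begin{proposition}[$k^*/n$ must stay away from $1$]\label{prop:failure}
Let $1\le k\le n$, $m=\lceil bn\rceil$, $\beta=0$, $\sigma=1$ and
$\Sigma=\diag(I_k,\epsilon I_m)$. For all small $\epsilon>0$ we have $k^*=k$,
and the right side of \eqref{eq:NDR} is at most $1+C+2c$. However,
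\[
\liminf_{\epsilon\to0}\EE L_D(\hat\beta)\ge
\begin{cases}
1+k/(n-k-1), & k\le n-2,\\
\infty, & k\in\{n-1,n\}.
\end{cases}
\]
\end{proposition}
This is proved in Appendix~\ref{apx:failure} and plays no part in the upper
bound.

\subsection{Bounding the risk of the surrogate}
Following \citet{NDR}, let $\hat\beta_0=X^+X\beta$ be the interpolator of the
noiseless labels. Then $\hat\beta=\hat\beta_0+X^+Z$. Given $X$, the noise $Z$
has mean zero and covariance $\sigma^2I_n$, so
\begin{equation}\label{eq:decomp}
\EE L_D(\hat\beta)=\sigma^2+\EE\norm{\hat\beta_0-\beta}_\Sigma^2+\sigma^2V(n,\Sigma),
\qquad V(n,\Sigma)=\EE\norm{\Sigma^{1/2}X^+}_F^2 .
\end{equation}
The vector $\beta-\hat\beta_0$ is the orthogonal projection of $\beta$ onto
$\ker X$. The next lemma applies to any bounded choice of a vector in that
kernel.

\begin{lemma}[Uniform control on the kernel]\label{lem:kernel}
If $v$ is a measurable function of $X$ with $Xv=0$ and $\norm{v}\le1$, then
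$\EE\norm{v}_\Sigma^2\le4\norm{\Sigma}\sqrt{r_0/n}$.
\end{lemma}
See Appendix~\ref{apx:main} for the proof.

\begin{remark}[Relationship with uniform convergence]
Since $v$ may be the worst vector in the kernel, Lemma~\ref{lem:kernel} is a
uniform convergence statement for noiseless interpolators, in the sense of
\citet{ZSS}. Sharper estimates of this kind follow from Gaussian comparison
theorems \citep{Gor}. The two-sided structural Glivenko--Cantelli property of
\citet[Lemma~5.3]{NDR} is not needed for the risk bound, and we neither use nor
reprove it.
\end{remark}

\subsection{Bounding the cost of label noise}

\begin{lemma}[Product bound]\label{lem:noise}
Suppose that $k=0$ or $1\le k\le n-2$, and that $M=\lfloor r_k\rfloor\ge n+5$.
Then
\[
1+V(n,\Sigma)\le(1+\alpha)(1+\delta),\qquad
\alpha=\frac{k}{n-k-1},\quad
\delta=\Bigl(\frac{M}{M-n-4}\Bigr)^3\frac{n}{R_k},
\]
where $\alpha=0$ if $k=0$.
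\end{lemma}
See Appendix~\ref{apx:main} for the proof. The factor $1+\alpha$ is the risk of
ordinary least squares with $k$ Gaussian features and unit noise, and $1+\delta$
is the price of interpolating with the remaining features. Substituting the two
lemmas into \eqref{eq:decomp} gives the theorem.

\begin{theorem}[Expected risk of the minimum norm interpolator]\label{thm:main}
Let $b,c_1>1$. There are $c$ and $n_0$, depending only on $b$ and $c_1$, such
that whenever $n\ge n_0$ and $k^*<n/c_1$,
\[
\EE L_D(\hat\beta)\le\sigma^2+4\norm{\beta}^2\norm{\Sigma}\sqrt{\frac{r_0}{n}}
+c\,\sigma^2\Bigl(\frac{k^*}{n}+\frac{n}{R_{k^*}}\Bigr),
\]
and hence \eqref{eq:NDR} holds with $C=4$. If $b\ge6$ and $c_1\ge2$, this holds
for every $n\ge1$ with $c=432$. For every $b>1$, if $\{\Sigma_n\}$ is benign and
$\sup_n\norm{\beta_n}^2\norm{\Sigma_n}<\infty$, then
$\EE L_D(\hat\beta)\to\sigma^2$.
\end{theorem}

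\begin{remark}[Scope]
For small $b$ a threshold $n_0$ is unavoidable: if $b\le2$, $n=1$ and
$\Sigma=I_2$, then $k^*=0$, but $V=\infty$ by \eqref{eq:wishart1}. Our proof
uses only the conditional mean and covariance of the noise. It does rely on the
design being Gaussian, as it is in \eqref{eq:NDR}, and it does not recover the
sub-Gaussian tail bounds of \citet{BLLT}.
\end{remark}

\section{Hypercube classifier}

The other generalization bound of \citet[Theorem~7.7]{NDR} serves to illustrate
their conditioning method, and the inequality itself can be checked by counting.
It concerns $n$ uniform samples from $\{0,1\}^{2d}$ and a classifier that errs
only at those antipodes of training points that are not themselves training
points. The empirical risk is zero and, as those authors note, the risk is at
most $n2^{-2d}$. For $0\le k\le2d$ we have $2^{-2d}\le2^{-k}$, and
$2\sqrt{\log2}\ge1$. So the generalization error is at most
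\[
n2^{-2d}\le(n-1)2^{-2d}+2\sqrt{\log2}\;n^{1/2}\bigl((2d-k)n+1\bigr)^{1/2}2^{-k}.
\]
The right side is their bound, and the left side vanishes when $n=o(2^{2d})$.

\begin{thebibliography}{99}

\bibitem[Audibert and Catoni(2011)]{AC}
J.-Y. Audibert and O. Catoni (2011). Robust linear least squares regression.
\emph{Ann. Statist.} 39.

\bibitem[Bartlett et~al.(2020)]{BLLT}
P.~L. Bartlett, P.~M. Long, G. Lugosi, and A. Tsigler (2020). Benign overfitting
in linear regression. \emph{Proc. Natl. Acad. Sci.} 117. arXiv:1906.11300.

\bibitem[Barzilai and Shamir(2026)]{BS}
D. Barzilai and O. Shamir (2026). Benign overfitting for general norms and
distributions. arXiv:2609.33675.

\bibitem[Belkin et~al.(2020)]{BHX}
M. Belkin, D. Hsu, and J. Xu (2020). Two models of double descent for weak
features. \emph{SIAM J. Math. Data Sci.} 2.

\bibitem[Cheng and Montanari(2022)]{CM}
C. Cheng and A. Montanari (2022). Dimension free ridge regression.
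arXiv:2210.08571.

\bibitem[Giulini(2015)]{Giu}
I. Giulini (2015). Robust dimension-free Gram operator estimates.
arXiv:1511.06259.

\bibitem[Gordon(1988)]{Gor}
Y. Gordon (1988). On Milman's inequality and random subspaces which escape
through a mesh in $\RR^n$. In \emph{Geometric Aspects of Functional Analysis},
Lecture Notes in Math. 1317.

\bibitem[Koehler et~al.(2021)]{KZSS}
F. Koehler, L. Zhou, D.~J. Sutherland, and N. Srebro (2021). Uniform convergence
of interpolators: Gaussian width, norm bounds, and benign overfitting.
\emph{NeurIPS}. arXiv:2106.09276.

\bibitem[Koltchinskii and Lounici(2017)]{KL}
V. Koltchinskii and K. Lounici (2017). Concentration inequalities and moment
bounds for sample covariance operators. \emph{Bernoulli} 23.

\bibitem[Lecu\'e and Shang(2022)]{LS}
G. Lecu\'e and Z. Shang (2022). A geometrical viewpoint on the benign
overfitting property of the minimum $\ell_2$-norm interpolant estimator and its
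universality. arXiv:2203.05873.

\bibitem[Marshall and Proschan(1965)]{MP}
A.~W. Marshall and F. Proschan (1965). An inequality for convex functions
involving majorization. \emph{J. Math. Anal. Appl.} 12.

\bibitem[Mourtada(2022)]{Mou}
J. Mourtada (2022). Exact minimax risk for linear least squares, and the lower
tail of sample covariance matrices. \emph{Ann. Statist.} 50.

\bibitem[Negrea et~al.(2020)]{NDR}
J. Negrea, G.~K. Dziugaite, and D.~M. Roy (2020). In defense of uniform
convergence: Generalization via derandomization with an application to
interpolating predictors. \emph{ICML}. We refer to the corrected version of
arXiv:1912.04265.

\bibitem[Oliveira(2016)]{Oli}
R.~I. Oliveira (2016). The lower tail of random quadratic forms with
applications to ordinary least squares. \emph{Probab. Theory Related Fields}
166. arXiv:1312.2903.

\bibitem[Tsigler and Bartlett(2023)]{TB}
A. Tsigler and P.~L. Bartlett (2023). Benign overfitting in ridge regression.
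\emph{J. Mach. Learn. Res.} 24.

\bibitem[von Rosen(1988)]{vR}
D. von Rosen (1988). Moments for the inverted Wishart distribution.
\emph{Scand. J. Statist.} 15.

\bibitem[Zhivotovskiy(2021)]{Zhi}
N. Zhivotovskiy (2021). Dimension-free bounds for sums of independent matrices
and simple tensors via the variational principle. arXiv:2108.08198.

\bibitem[Zhou et~al.(2020)]{ZSS}
L. Zhou, D.~J. Sutherland, and N. Srebro (2020). On uniform convergence and
low-norm interpolation learning. \emph{NeurIPS}. arXiv:2006.05942.

\bibitem[Zhou et~al.(2024)]{ZSVS}
L. Zhou, J.~B. Simon, G. Vardi, and N. Srebro (2024). An agnostic view on the
cost of overfitting in (kernel) ridge regression. \emph{ICLR}. arXiv:2306.13185.

\end{thebibliography}

\appendix

\section{Proofs for Overparameterized Linear Regression}\label{apx:main}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Rescale so that $\norm{\Sigma}=1$, and hence $\Tr\Sigma=r_0$. For fixed
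$\theta$ we have $\norm{X\theta}^2\sim\norm{\theta}_\Sigma^2\,\chi^2_n$, so
\[
f(\theta)=n\log(1+\norm{\theta}_\Sigma^2)-\norm{X\theta}^2
\quad\text{satisfies}\quad \EE e^{f(\theta)/2}=1 .
\]
Let $h\sim\mathrm N(0,tI_d)$ be independent of $X$, with $t=(nr_0)^{-1/2}$.
Given $X$, translate the integral over $h$ by $v$:
\[
1=\EE e^{f(h)/2}
=\EE\exp\Bigl(\frac{f(h+v)}{2}-\frac{2h'v+\norm{v}^2}{2t}\Bigr).
\]
Since $\EE h'v=0$, Jensen's inequality gives $\EE f(h+v)\le1/t$. Since $Xv=0$,
we have $\EE\norm{X(h+v)}^2=\EE\norm{Xh}^2=ntr_0$. Therefore
\[
\EE\log(1+\norm{h+v}_\Sigma^2)\le tr_0+\frac1{nt}=2\sqrt{r_0/n}.
\]
The same holds with $-v$ in place of $v$. Add the two inequalities and use
\[
(1+\norm{h+v}_\Sigma^2)(1+\norm{h-v}_\Sigma^2)
\ge1+2\norm{v}_\Sigma^2\ge\exp(\norm{v}_\Sigma^2),
\]
which holds by the parallelogram law and because $\norm{v}_\Sigma^2\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
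Work in an eigenbasis of $\Sigma$. The columns of $X$ are
$\sqrt{\lambda_j}\,g_j$, with $g_j\sim\mathrm N(0,I_n)$ independent. Let
$B_j=\sum_{i\ne j}\lambda_ig_ig_i'$, which is a.s.\ invertible because
$d\ge M>n$. From $X^+=X'(XX')^{-1}$ and the Sherman--Morrison formula,
\begin{equation}\label{eq:columns}
V(n,\Sigma)=\sum_{j=1}^dV_j,\qquad
V_j=\EE\,\lambda_j^2\norm{(XX')^{-1}g_j}^2
=\EE\frac{\lambda_j^2\norm{B_j^{-1}g_j}^2}{(1+\lambda_jg_j'B_j^{-1}g_j)^2}.
\end{equation}

\emph{Trailing features.} Let $j>k$. Keeping only the $1$ in the denominator of
\eqref{eq:columns} gives $V_j\le\lambda_j^2\,\EE\Tr B_j^{-2}$. The map
$B\mapsto\Tr B^{-2}$ is decreasing and convex on positive definite matrices,
being the maximum of $\sum_l(q_l'Bq_l)^{-2}$ over orthonormal bases $(q_l)$.

Put $\tau=M^{-1}\sum_{i>k}\lambda_i\ge\lambda_{k+1}$. The vector
$(\lambda_i/\tau)_{i>k,\,i\ne j}$ has entries in $[0,1]$ and sum at least
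$m=M-1$. Decrease its entries until the sum is $m$. The result is a convex
combination of $0$--$1$ vectors with $m$ ones, since these are the vertices of
the polytope $\{p:0\le p_i\le1,\ \sum_ip_i=m\}$. So $B_j$ dominates a convex
combination, with nonrandom weights, of matrices $\tau\sum_{i\in J}g_ig_i'$ with
$|J|=m$. By Jensen's inequality and \eqref{eq:wishart2},
\[
\EE\Tr B_j^{-2}\le\frac{nM}{\tau^2(M-n-4)^3}.
\]
As $\sum_{j>k}\lambda_j^2/\tau^2=M^2/R_k$, this gives
\begin{equation}\label{eq:tail}
\sum_{j>k}V_j\le\delta .
\end{equation}

\emph{Leading features.} Let $1\le j\le k$, so that $n\ge3$. Let $U$ be $X$
without column $j$. Then $B_j=UU'$, and the rows of $U$ have covariance
$\Sigma_{-j}=\diag(\lambda_i)_{i\ne j}$. This time drop the $1$ from the
denominator of \eqref{eq:columns}. The matrix $U$ is independent of $g_j$, and
its law is invariant under orthogonal maps of $\RR^n$, so we may replace $g_j$
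by $\norm{g_j}e_1$. Then \eqref{eq:row} gives
\begin{equation}\label{eq:head}
V_j\le\EE\frac{\norm{B_j^{-1}g_j}^2}{(g_j'B_j^{-1}g_j)^2}
=\EE\frac1{\norm{g_j}^2}\cdot\EE\bigl(1+\norm{uU_-^+}^2\bigr)
=\frac{1+V(n-1,\Sigma_{-j})}{n-2},
\end{equation}
because the first row $u\sim\mathrm N(0,\Sigma_{-j})$ is independent of the
other $n-1$ rows $U_-$.

\emph{Induction on $k$.} For $k=0$ the lemma is \eqref{eq:tail}. For
$1\le j\le k$, the triple $(n-1,k-1,\Sigma_{-j})$ has the same trailing
eigenvalues as $(n,k,\Sigma)$. It therefore satisfies the hypotheses, with a
smaller value of $\delta$, and by induction
\[
1+V(n-1,\Sigma_{-j})\le\frac{n-2}{n-k-1}\,(1+\delta).
\]
Now \eqref{eq:tail} and \eqref{eq:head} give
\[
1+V(n,\Sigma)\le1+\delta+k\,\frac{1+\delta}{n-k-1}=(1+\alpha)(1+\delta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The middle term of \eqref{eq:decomp} vanishes if $\beta=0$. Otherwise
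Lemma~\ref{lem:kernel}, with $v=(\beta-\hat\beta_0)/\norm{\beta}$, bounds it by
$4\norm{\beta}^2\norm{\Sigma}\sqrt{r_0/n}$. For the last term we use
Lemma~\ref{lem:noise} with $k=k^*$, in the form $V\le\alpha+(1+\alpha)\delta$.
It remains to check its hypotheses and evaluate the constants.

Let $b\ge6$ and $c_1\ge2$. Then $M\ge6n\ge n+5$ and $(n+4)/M\le5/6$, so
$\delta\le216\,n/R_k$. Since $2k\le n-1$, either $k=0$, or $n\ge3$ and
$n-k-1\ge(n-1)/2\ge\max(k,n/3)$. In both cases $\alpha\le\min(1,3k/n)$. Hence
$V\le3k/n+432\,n/R_k$.

For general $b,c_1>1$ and all $n\ge n_0(b,c_1)$, we have
$(n+4)/M\le2/(b+1)<1$ and $n-k-1\ge(1-1/c_1)n/2>0$. So the lemma again applies,
with $\alpha=O(k/n)=O(1)$ and $\delta=O(n/R_k)$, the implied constants depending
only on $b$ and $c_1$.

Finally, a benign sequence has $k^*<n/c_1$ for all large $n$. If
$\norm{\beta_n}^2\norm{\Sigma_n}$ is bounded, our upper bound tends to
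$\sigma^2$, while $L_D\ge\sigma^2$ always.
\end{proof}

\section{Proof of the failure of the unrestricted bound}\label{apx:failure}

\begin{proof}[Proof of Proposition~\ref{prop:failure}]
Let $\epsilon<(b-1)n/m$, so that $\epsilon<1$. Then $r_j=k-j+\epsilon m<bn$ for
$j<k$, while $r_k=R_k=m\ge bn$. Thus $k^*=k$, and the right side of
\eqref{eq:NDR} is at most $1+C+2c$.

Write $X=(G,\sqrt\epsilon H)$, where $G\in\RR^{n\times k}$ and
$H\in\RR^{n\times m}$ have independent standard normal entries, and let $W=HH'$.
The first $k$ coordinates of $\hat\beta$ are $N_\epsilon Z$, where
\[
N_\epsilon=G'(GG'+\epsilon W)^{-1}=(\epsilon I_k+G'W^{-1}G)^{-1}G'W^{-1}.
\]
Hence $\EE L_D(\hat\beta)\ge1+\EE\norm{N_\epsilon}_F^2$. As $\epsilon\to0$,
$N_\epsilon$ converges a.s.\ to a matrix $N_0$ with $N_0G=I_k$. Since $GG^+$ is
an orthogonal projection, $\norm{N_0}_F\ge\norm{N_0GG^+}_F=\norm{G^+}_F$. The
claim follows from Fatou's lemma and \eqref{eq:wishart1}, applied to the
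$k\times n$ matrix $G'$.
\end{proof}

\end{document}
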